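# How Much Independence Does Battery Sharing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deulkar, Nair and Kulkarni showed that when $N$ mutually independent Markovian users share a battery, the loss of load probability decays in the battery size $B$ at least as fast as it does for the worst user alone. Evidence for independence, however, usually concerns pairs or small groups of sites. We determine what such partial independence guarantees. For users as in their model, and any family of subsets known to be independent, we find the exact worst-case decay rate. For identical $k$-wise independent users it is $k/N$ times the standalone rate. We then treat finite batteries and identical users near full load, with drift $\Delta\ge0$ and asymptotic variance $\sigma^2>0$. Let $R=\min(N,B^2/N)/(1+\Delta B)$. For $k=2,3$, the worst-case lost load per user is asymptotic to $\sigma^2\ln^2R/(2\pi^2B)$ as $R\to\infty$. For fixed $k\ge4$ and large $R$, it is of order $B^{-1}(1+\Delta B)^{1-\lfloor k/2\rfloor}$. In particular, at zero drift and for large $N$, replacing $N$ private batteries of size $B_0\ge N$ requires in the worst case a shared battery of size about $B_0\ln^2N/\pi^2$ under pairwise or triplewise independence, but only $O(B_0)$ under four-wise independence.

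## I. Introduction

Storage makes renewable generation dependable, but it is expensive, and so it matters how many generators one battery can support. Deulkar, Nair and Kulkarni [1] gave an encouraging answer. They modelled the net generation of user $i$ as a function of a finite Markov chain with positive drift. With a private battery of size $B$, the user's loss of load probability ($\mathsf{LOLP}$) decays exponentially in $B$ at some rate $\lambda_i$. If $N$ such users are mutually independent and share one battery, the rate is at least $\min_i\lambda_i$. In the large deviations approximation, the storage requirement therefore does not grow with $N$.

The data study in [1] uses the distance between sites as a stand-in for independence. But distance is a property of a *pair* of sites, while the theorem assumes that the joint law of all $N$ trajectories factorizes. This raises the question studied here: *how much of the economy of scale is guaranteed if only small groups of users are known to be independent?* We fix the law of each user's trajectory and take the worst case over all joint laws consistent with the known independence. The answer depends on the regime.

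**Very large batteries.** For users as in [1], and any family of subsets known to be independent, Theorem 1 gives the worst-case decay rate exactly. If the users are identical and every $k$ of them are independent, the rate is $k\lambda_1/N$. The pool may thus need as much storage as $N/k$ separate pools of $k$ users.

**Finite batteries near full load.** Now let the users be identical, with drift $\Delta\ge0$ and asymptotic variance $\sigma^2>0$, and measure the energy left unserved per user and per slot. Suppose that
$$R=\frac{\min(N,B^2/N)}{1+\Delta B}$$
is large, which forces $\Delta$ to be small. Theorems 2 and 3 give the following.

| Independence | Worst-case lost load per user |
|---|---|
| pairwise or triplewise | $(1+o(1))\,\sigma^2\ln^2R/(2\pi^2B)$ |
| $k$-wise, for fixed $k\ge4$ | $\Theta\big(B^{-1}(1+\Delta B)^{1-\lfloor k/2\rfloor}\big)$ |

At zero drift a single user loses about $\sigma^2/(2B)$. Four-wise independence then preserves the entire economy of scale, up to a constant factor. Triplewise independence does not, and to leading order it is no better than pairwise independence. At positive drift, the guaranteed improvement with $B$ is only polynomial throughout this regime.

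### Related literature

Large deviations sizing for one generator is developed in [2], and sizing rules for shared storage appear in [1], [3], [4]. We know of no earlier analysis of storage under $k$-wise independence.

The upper bound on $\mathsf{LOLP}$ in Theorem 1 uses Janson's method [5] of applying Hölder's inequality to a fractional cover. Its extension to general independence systems is noted in [6]. Our contribution here is to show that an optimally weighted form of the bound is exact for prescribed Markov marginals. The related problem of maximizing the probability that $k$-wise independent bits all equal one is studied in [7].

The logarithm in Theorem 2 is of Rademacher–Menshov type. The closest earlier work is that of Narayanan [8]. He showed that a walk with $n$ pairwise, or even triplewise, independent steps can have expected maximum of order $\sqrt n\log n$, whereas four-wise independence gives $O(\sqrt n)$. We use a randomly rotated harmonic bias, as he does. In his setting independence is limited across *time*. Here every trajectory must have exactly the prescribed Markov law, and any three *entire trajectories* must be independent. This calls for a different construction (Lemma 3), which relies on the Gram–Schmidt walk [9], [10]. The constant $1/\pi$ is familiar from triangular truncation [11], and the square-root factorization in our upper bound is a known device; see, for example, [12].

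## II. A Motivating Example

Suppose that in each slot a user has a deficit of 1 or a surplus of 2, with equal probability and independently over time. The decay rate solves $(e^\lambda+e^{-2\lambda})/2=1$, so $\lambda_1=\ln\frac{1+\sqrt5}2\approx0.481$. Any number of mutually independent copies have the same rate when pooled.

Now take $N=2^s-1$ users, indexed by the nonzero vectors $i\in\mathbb F_2^s$. In each slot draw a uniform $z\in\mathbb F_2^s$, and put user $i$ in deficit when $\langle i,z\rangle=0$. Any two trajectories are independent. Yet all users are in deficit together with probability $1/(N+1)$, so the pooled rate is at most $\ln(N+1)/N$. Corollary 1 below shows that the worst case is smaller still, namely $2\lambda_1/N$.

## III. Methods: Battery Sharing under Limited Independence

### A. Notation

For a sequence $f$ and an interval $I$ of time slots, $f(I)=\sum_{t\in I}f(t)$. We write $x^+=\max(x,0)$, and $\preceq$ for the positive semidefinite order. The positive constants $c,C$ may change from line to line.

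### B. Model

User $i\in\{1,\dots,N\}$ has a stationary, irreducible, aperiodic, finite-state Markov chain $X_i(\cdot)$ and real-valued net generation $r_i(X_i(t))$ with mean $\Delta_i$. It is convenient to work with the deficits $d_i(t)=-r_i(X_i(t))$ and $d(t)=\sum_id_i(t)$. The battery starts full at time 1 and evolves as
$$b(t+1)=\min\{B,(b(t)-d(t))^+\}.$$

A *coupling* is a stationary process $(X_1,\dots,X_N)$ whose coordinates have the given laws. It is *finite-state* if it is a function of a stationary irreducible finite Markov chain.

Let $\mathcal F$ be a family of sets of users that contains all singletons and is closed under taking subsets. A coupling is *$\mathcal F$-independent* if, for each $S\in\mathcal F$, the processes $X_i(\cdot)$, $i\in S$, are independent. When $\mathcal F$ consists of all sets of size at most $k$, we say *$k$-wise independent*.

### C. Loss of load

The loss of load probability and the lost load rate are
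$$\mathsf{LOLP}=\lim_{t\to\infty}\mathbb P[d(t)>b(t)],\qquad \mathsf{LLR}=\lim_{t\to\infty}\mathbb E(d(t)-b(t))^+.$$
The limits exist because, by stationarity and monotonicity of the dynamics, both sequences are nondecreasing. We use two pathwise facts.

- **(F1)** The load lost during any interval $I$ is at least $d(I)-B$.
- **(F2)** All losses up to a given time occur within disjoint intervals $I_1,\dots,I_J$ ending by that time, and the loss in $I_j$ equals $d(I_j)-B>0$.

The first is conservation of energy. For the second, cut time at the instants when the battery is full. In each piece that contains a loss, take the interval from its start to its last loss. Over this interval the battery goes from full to empty and no energy is spilled.

Together, these facts express the total loss as a maximum over families of disjoint intervals. In particular, $\mathsf{LLR}$ is nonincreasing in $B$.

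### D. Worst-case decay rate

In this subsection we make the assumptions of [1]: each $\Delta_i$ is positive, (A1) every state has a positive holding probability, and (A2) every user has a state with positive deficit. Define
$$\Lambda_i(\theta)=\lim_{n\to\infty}\frac1n\ln\mathbb Ee^{\theta d_i([1,n])},\qquad 
\Lambda_{\mathcal F}(\theta)=\min_{m\in\mathcal P}\sum_{i=1}^N m_i\Lambda_i(\theta/m_i)\quad(\theta\ge0),$$
where $\mathcal P$ is the convex hull of the indicator vectors of the sets in $\mathcal F$. A term with $m_i=0$ is read as its limit, $\theta\max d_i$.

**Theorem 1.** *Under these assumptions, $\Lambda_{\mathcal F}$ has a unique positive zero $\lambda_{\mathcal F}$, and the following hold.*

*(a) For $0<\theta<\lambda_{\mathcal F}$ there is a $C$ such that $\mathsf{LOLP}\le Ce^{-\theta B}$ for all $B$ and all $\mathcal F$-independent couplings.*

*(b) For $\theta>\lambda_{\mathcal F}$ there is a finite-state $\mathcal F$-independent coupling with $\mathsf{LOLP}\ge e^{-\theta B}$ for all large $B$.*

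The function $m\mapsto m\Lambda_i(\theta/m)$ is convex and nonincreasing. If $\mathcal F$ contains every set, the minimum is therefore at $m\equiv1$, and we recover the rate in [1].

**Corollary 1.** *In the setting of Theorem 1, suppose that the users have the same law and that $\mathcal F$ is invariant under a transitive group of permutations. If the largest set in $\mathcal F$ has size $k$, then $\lambda_{\mathcal F}=k\lambda_1/N$, where $\lambda_1$ is the positive zero of $\Lambda_1$. This applies in particular to $k$-wise independence, $k\le N$.*

*Proof.* Averaging over the group shows that the minimum is attained at a constant vector. The largest constant vector in $\mathcal P$ is $m\equiv k/N$. Hence $\Lambda_{\mathcal F}(\theta)=k\Lambda_1(N\theta/k)$. ∎

### E. Finite batteries

We now take identical users and drop the assumptions of Section III-D. Write
$$d_i(t)=g_i(t)-\Delta,\qquad g_i(t)=g(X_i(t)),$$
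where $g$ has stationary mean zero and $\Delta\ge0$. Assume that $\sigma^2=\sum_{s\in\mathbb Z}\operatorname{Cov}(g_1(0),g_1(s))$ is positive. The chain and $g$ are fixed, while $N$, $B$ and $\Delta$ vary. Put
$$u=1+\Delta B,\qquad R=\frac{\min(N,B^2/N)}u,\qquad L_k=\sup\frac{\mathsf{LLR}}N,$$
where the supremum is over $k$-wise independent couplings.

**Theorem 2.** *For $k\in\{2,3\}$, as $R\to\infty$, uniformly in $N$, $B$ and $\Delta$,*
$$L_k=(1+o(1))\frac{\sigma^2\ln^2R}{2\pi^2B}.$$

**Theorem 3.** *Let $k\ge4$ and $\kappa=\lfloor k/2\rfloor$. There are $c,C,R_0>0$, depending only on $k$, the chain and $g$, such that for $R\ge R_0$,*
$$\frac c{Bu^{\kappa-1}}\le L_k\le\frac C{Bu^{\kappa-1}}.$$

Both lower bounds are achieved by finite-state couplings. To turn these results into battery sizes, we use the classical estimate for a single user at zero drift, whose proof is recalled in Section III-K:
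$$\mathsf{LLR}=\frac{\sigma^2}{2B+O(1)}.\tag{1}$$

**Corollary 2.** *Let $\Delta=0$ and $B_0\ge N$. Let $B_k$ be the infimum of the sizes $B$ for which $L_k$ is at most the lost load rate of one user with a private battery of size $B_0$. As $N\to\infty$, we have $B_k\sim B_0\ln^2N/\pi^2$ for $k=2,3$, and $B_k=\Theta(B_0)$ for fixed $k\ge4$.*

*Proof.* The target is $(1+o(1))\sigma^2/(2B_0)$. Fix $x>0$. At $B=xB_0\ln^2N$ we eventually have $R=N$, and at $B=xB_0$ we have $R\ge\min(1,x^2)N$. Apply Theorems 2 and 3 respectively, together with monotonicity in $B$. ∎

Two qualifications apply to Theorems 2 and 3.

1. They are worst-case statements, and the extremal couplings depend on $N$, $B$ and $\Delta$.
2. Since $\Delta\le1/R$ and $\Delta B\le N/R$, they concern operation near full load with $\Delta B\ll N$. Theorem 1 instead fixes the users and lets $B\to\infty$.

The rest of this section contains the proofs.

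### F. Proof of Theorem 1

All our couplings are built in the same way. A *kernel* for user $i$ takes the current state and a finite-valued *seed*, and randomly generates the next $T$ states. We require that the output have the law of the user's chain, started from the current state, whenever the seed has a specified law.

**Lemma 1.** *Given such kernels and an $\mathcal F$-independent joint law of the seeds with the specified marginals, there is a finite-state $\mathcal F$-independent coupling of the following form. Time is cut into frames of length $T$, with a uniformly random phase. Each frame uses a fresh seed vector, independent of the past, and each user enters the frame in its stationary law.*

*Proof.* In each frame, draw fresh seeds and run the kernels independently. The phase, the seeds and the paths in the current frame form a finite Markov chain. Take its stationary version on a recurrent class.

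Let $S\in\mathcal F$. Given the phase, $(X_i)_{i\in S}$ is a Markov chain indexed by $\mathbb Z$ whose transition matrix is the product of the users' matrices. This product is irreducible and aperiodic, so the process has the stationary product law. ∎

**The zero of $\Lambda_{\mathcal F}$.** Let $\Lambda_i^*$ be the Legendre transform of $\Lambda_i$. It is nonnegative, vanishes only at $-\Delta_i$, and is infinite outside $[\min d_i,\max d_i]$. By A1 it is finite at both endpoints, and hence continuous on this interval. We have $m\Lambda_i(\theta/m)=\max_a(\theta a-m\Lambda_i^*(a))$, with $a$ ranging over the interval. The minimax theorem gives
$$\Lambda_{\mathcal F}(\theta)=\max_{a}\Big[\theta\sum_ia_i-\Phi(a)\Big],\qquad\Phi(a)=\max_{S\in\mathcal F}\sum_{i\in S}\Lambda_i^*(a_i).\tag{2}$$
Thus $\Lambda_{\mathcal F}$ is convex, vanishes at 0, and tends to infinity by A2. Taking $m\equiv1/N$ shows that it is negative for small $\theta>0$. So it has a unique positive zero, and it is negative on $(0,\lambda_{\mathcal F})$.

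**Part (a).** By continuity, choose $m\in\mathcal P$ with positive coordinates and $\sum_im_i\Lambda_i(\theta/m_i)<0$. Write $m_i=\sum_{S\ni i}y_S$, where $y$ is a probability vector on $\mathcal F$. Then $d=\sum_Sy_S\sum_{i\in S}d_i/m_i$. For $|I|=n$, Hölder's inequality, independence within each $S$, and the Perron–Frobenius theorem give
$$\mathbb Ee^{\theta d(I)}\le\prod_S\Big(\prod_{i\in S}\mathbb Ee^{\theta d_i(I)/m_i}\Big)^{y_S}\le C\exp\Big(n\sum_im_i\Lambda_i(\theta/m_i)\Big).$$
By (F2), a loss at time $t$ requires $d(I)>B$ for an interval ending at $t$. Apply Markov's inequality and sum over $n$.

**Part (b).** Let $a$ maximize (2) at $\lambda_{\mathcal F}$, and put $A=\sum_ia_i$, so that $\Phi(a)=\lambda_{\mathcal F}A\ge0$. If $A=0$, then $\Phi(a)=0$ and every $a_i=-\Delta_i<0$, a contradiction. Hence $A>0$.

Fix $0<\eta<A/N$. By the large deviations lower bound for finite chains [13, Section 3.1], for large $T$ the event $\{d_i([1,T])>T(a_i-\eta)\}$ has probability at least
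$$p_i:=e^{-T(\Lambda_i^*(a_i)+\eta)}\le\tfrac12$$
from every starting state. Give user $i$ a Bernoulli($p_i$) seed. If the seed is 1, sample the frame conditioned on this event. Otherwise, sample from the residual law that makes the mixture correct.

Write $p_S=\prod_{i\in S}p_i$ and $\delta=4^{-N}\min_{S\in\mathcal F}p_S$. Let the set of users with seed 1 have the law
$$\nu(V)=p_V\prod_{i\notin V}(1-p_i)+\delta\sum_{U\supseteq V,\ U\notin\mathcal F}(-1)^{|U\setminus V|}.$$
This is nonnegative. Indeed, if $V\in\mathcal F$, the first term is at least $2^N\delta$. If $V\notin\mathcal F$, the sum runs over all supersets of $V$ and equals 0 or 1.

By Möbius inversion, $\sum_{V\supseteq W}\nu(V)=p_W+\delta\mathbf 1\{W\notin\mathcal F\}$. Hence $\nu$ is a probability law, the seeds are $\mathcal F$-independent with the right marginals, and they all equal 1 with probability at least $\delta$.

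Apply Lemma 1. By (F1), a loss occurs whenever all seeds equal 1 in $j=\lfloor B/(T(A-N\eta))\rfloor+1$ consecutive frames. So $\mathsf{LOLP}\ge\delta^j/(jT)$, and
$$\limsup_{B\to\infty}\frac{-\ln\mathsf{LOLP}}B\le\frac{\Phi(a)+N\eta+(N\ln4)/T}{A-N\eta}.$$
The right side is less than $\theta$ for small $\eta$ and large $T$. ∎

### G. Proof of Theorem 2

Since $L_3\le L_2$, it suffices to bound $L_2$ from above and $L_3$ from below. Put $G=\sum_ig_i$.

Let $P$ be one user's transition matrix, and solve the Poisson equation $g=\psi-P\psi$. Then
$$g(X(t))=M(t)+P\psi(X(t-1))-P\psi(X(t)),\tag{3}$$
where the $M(t)=\psi(X(t))-P\psi(X(t-1))$ are bounded martingale differences with stationary variance $\sigma^2$. In particular, for every $p\ge2$,
$$\mathbb E|g_i(I)|^p\le C_p|I|^{p/2}.\tag{4}$$

#### Upper bound

Cut time into *blocks* of length $\tau$, a power of two. The dyadic subintervals of a block at level $j\ge0$ have length $2^{-j}\tau$. For a sequence $f$, a block $Q$ and $a>0$, put
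$$V_a(f,Q)=\sum_j\ \sum_{I\subseteq Q\text{ of level }j}\big(f(I)-2^{-j/4}a\big)^+.$$
Every subinterval of $Q$ is a disjoint union of dyadic intervals, with at most two from each level. Since $2\sum_j2^{-j/4}<13$, any $J'$ disjoint subintervals $I$ of $Q$ satisfy
$$\sum_If(I)\le13aJ'+V_a(f,Q).\tag{5}$$

Take the $J$ intervals of (F2) over a long horizon of whole blocks. Split each into a *core*, consisting of the whole blocks it contains, and at most two *end pieces*, each inside one block.

Set $K=\ln R$, and let $\tau$ be the largest power of two not exceeding $\max\{1,(B/(KN))^2\}$. Put $T=B^2/(Nu\tau)$. Then $R\le T\le2K^2R$.

*End pieces.* These occur only if $\tau>1$, in which case $\sqrt\tau\le B/(KN)\le\sqrt{2\tau}$. For a given block, the variables $V_i=V_{\sqrt\tau}(g_i,Q)$ are pairwise independent. By $(x-a)^+\le x^4/a^3$ and (4),
$$\|V_i\|_2\le C\sum_j2^j\frac{(2^{-j}\tau)^2}{(2^{-j/4}\sqrt\tau)^3}\le C_1\sqrt\tau.$$
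Put $F_Q=(\sum_iV_i-(C_1+1)N\sqrt\tau)^+$. The inequality $(x-a)^+\le x^2/(4a)$ gives
$$\mathbb EF_Q\le\frac{\operatorname{Var}\sum_iV_i}{4N\sqrt\tau}\le C\sqrt\tau.$$
Apply (5) to each user in each of the at most $2J$ blocks that contain an end piece. The total deficit of the end pieces is at most
$$C_2JB/K+\sum_QF_Q,\qquad\text{where }\ \mathbb EF_Q/\tau\le CKN/B.\tag{6}$$
If $\tau=1$, take $F_Q=0$.

*Cores.* Let $Y_n$ be the sum of $G$ over the $n$th block, with $Y_n=0$ for $n\le0$. Put $\rho=1-1/T$ and $c_j=\binom{2j}j(\rho/4)^j$ for $j\ge0$, with $c_j=0$ for $j<0$. These are the coefficients of $(1-\rho z)^{-1/2}$. Define the convolutions $W=c*Y$ and $Z=c*W$. Then $Z_n=\rho Z_{n-1}+Y_n$, so $Y_n=Z_n-Z_{n-1}+Z_{n-1}/T$.

The total deficit of the cores is therefore at most
$$\sum_l(-1)^lZ_{n_l}+\sum_n(Z_{n-1}/T-N\Delta\tau)^+,\tag{7}$$
where $n_1\le n_2\le\cdots$ are the at most $2J$ block boundaries at which the nonempty cores start and end.

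The first sum in (7) equals $\sum_n\varphi_nW_n$, with $\varphi_n=\sum_l(-1)^lc_{n_l-n}$. For $v\ge0$ let $\Gamma_v=\sum_jc_jc_{j+v}$. Since $c_j$ decreases from $c_0=1$, the sequence $\Gamma_v$ is nonnegative and nonincreasing, and $\Gamma_0-\Gamma_v\le v$. Hence
$$\sum_{n\in\mathbb Z}\varphi_n^2=\sum_{l,l'}(-1)^{l+l'}\Gamma_{|n_l-n_{l'}|}\le2J\Gamma_0,$$
because for each $l$ the alternating sum over $l'>l$ is nonpositive. With $B'=B(1-C_2/K)$, the arithmetic–geometric mean inequality now gives
$$\sum_n\varphi_nW_n\le JB'+\frac{\Gamma_0}{2B'}\sum_nW_n^2,\tag{8}$$
where $n$ runs over the blocks of the horizon.

By pairwise independence, the covariance of $Y$ at lag $v$ is $N\omega_v$, where $\omega_v$ is the corresponding covariance for one user. Counting pairs of slots gives
$$\sum_v\omega_v=\tau\sigma^2,\qquad\sum_v|\omega_v|\le C\tau,\qquad\sum_v|v\omega_v|\le\sum_s|s\operatorname{Cov}(g_1(0),g_1(s))|\le C.$$
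It follows that
$$\lim_n\mathbb EW_n^2=N\sum_v\Gamma_{|v|}\omega_v\le N(\tau\sigma^2\Gamma_0+C),\qquad\mathbb EZ_n^2\le CN\tau T.$$
Using Cauchy–Schwarz, or else $(x-a)^+\le x^2/(4a)$, we obtain
$$\frac1\tau\mathbb E(Z_n/T-N\Delta\tau)^+\le\frac{CN}B\min\Big\{\sqrt u,\frac u{\Delta B}\Big\}\le\frac{CN}B.$$

Insert (6)–(8) into (F2). The terms proportional to $J$ cancel. Taking expectations and letting the horizon grow gives
$$L_2\le\frac{\Gamma_0(\sigma^2\Gamma_0+C)}{2B'}+\frac{CK}B.$$
Finally, $c_j^2=\rho^{2j}\big(1/(\pi j)+O(j^{-2})\big)$, so $\Gamma_0=(\ln T)/\pi+O(1)\sim(\ln R)/\pi$. This proves the upper bound.

#### Lower bound

We need two lemmas, proved in Sections III-I and III-J. The first steers a user by means of random signs.

**Lemma 2.** *Let $q,\tau\ge1$, and consider a frame made of any number of blocks of length $\tau$. There is a kernel whose seed is a uniform $\varepsilon\in\{\pm1\}^D$, with $q$ coordinates assigned to each block, having the following property. For a stationary start, every interval $I$ of whole blocks and every $w\in\mathbb R^D$,*
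$$\Big|\mathbb E\big[g_1(I)\langle w,\varepsilon\rangle\big]-\gamma\sum_{j\text{ assigned to }I}w_j\Big|\le C\|w\|_2 .$$
*Here $C$ depends only on the chain and $g$, and $\gamma=\gamma(q,\tau)\le\sigma\sqrt{\tau/q}$. Moreover, $\gamma\sqrt{q/\tau}\to\sigma$ as $q,\tau\to\infty$, and $\gamma(1,\tau)/\sqrt\tau\to\sigma\sqrt{2/\pi}$.*

The second hides a common bias in triplewise independent seeds.

**Lemma 3.** *For every $\eta\in(0,1)$ there are $\alpha,\delta\in(0,1)$ with the following property. Let $1\le D\le\delta N$, and let $w\in\mathbb R^D$ be a finite-valued random vector with the same law as $-w$, such that*
$$\|w\|_1\le1,\qquad\mathbb Eww^\top\preceq\frac{1-\eta}{\alpha N}\mathrm{Id}.$$
*Then one can construct, jointly with $w$, triplewise independent uniform vectors $\varepsilon^1,\dots,\varepsilon^N\in\{\pm1\}^D$ and an event $\mathcal E$, independent of $w$, with $\mathbb P[\mathcal E]\ge(1-\eta)\alpha$. Given $\mathcal E$ and $w$, each $\varepsilon^i$ has density $1+\langle w,\cdot\rangle$ with respect to the uniform law.*

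Fix $\eta\in(0,1/2)$ and take $\alpha,\delta$ from Lemma 3. Fix $q$ so that $\gamma\ge(1-\eta)\sigma\sqrt{\tau/q}$ for all large $\tau$, and fix an odd $m\ge1/\eta$. Constants may now depend on $\eta$. Put
$$n=q\lfloor R/\ln^3R\rfloor,\qquad D=mn.$$
Since $R\le N$, we have $D\le\delta N$ for large $R$.

*The bias.* Put $x_j=(j-\frac12)/n$ and define the $n$-periodic sequence
$$h_j=\frac1n\cot(\pi x_j)=-\frac{\mathrm i}n\sum_{f=1}^{n-1}e^{2\pi\mathrm ifx_j}.$$
Its discrete Fourier transform vanishes at frequency zero and has modulus one elsewhere. So, for $U$ uniform on $\{1,\dots,n\}$, the vector $(h_{j-U})_{j=1}^n$ has mean zero and second moment matrix $\preceq\mathrm{Id}/n$. Its $\ell^2$ norm is at most 1, and its $\ell^1$ norm is $O(\ln n)$.

The partial sums $A(y)=\sum_{j=1}^yh_j$ satisfy $A(0)=A(n)=0$ and
$$\mathbb EA(U)=\sum_{j=1}^nh_j(\tfrac12-x_j)=\frac1n\sum_{0<x_j<1/2}(1-2x_j)\cot(\pi x_j)=\frac{\ln n}\pi+O(1).\tag{9}$$

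Let $v\in\mathbb R^D$ consist of $m$ segments, the $l$th being $\chi(-1)^l(h_{j-U_l})_{j=1}^n$. Here $U_1,\dots,U_m$ are independent copies of $U$, and $\chi$ is an independent fair sign. Then $v$ is symmetric and $\mathbb Evv^\top\preceq\mathrm{Id}/n$. With an independent Bernoulli($1/u$) variable $\zeta$, set
$$w=a\zeta v,\qquad a^2=\frac{(1-\eta)nu}{\alpha N}.$$
The second moment condition of Lemma 3 holds, and $\|w\|_1\le C\sqrt{n/R}\,\ln n\to0$. So the lemma applies.

*The time scale.* Let $\tau$ be the least integer such that
$$Na\sigma\sqrt{\tau/q}\;\frac{\ln n}\pi\ge B.\tag{10}$$
Since $B^2/(Nu)\ge R$, we have $\tau\ge cR/(n\ln^2n)\to\infty$. Hence (10) is asymptotically an equality.

Assign the coordinates to blocks in order, and feed the seeds of Lemma 3 into Lemmas 2 and 1. This gives a triplewise independent coupling with frame length
$$T=\frac{mn\tau}q\sim\frac{m\pi^2\alpha B^2}{(1-\eta)\sigma^2Nu\ln^2n}.\tag{11}$$
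In particular, the total drift over a frame is $N\Delta T=o(B)$.

*The loss.* Condition on $\mathcal E\cap\{\zeta=1\}$, which has probability at least $(1-\eta)\alpha/u$ and is independent of $v$. There are $(m-1)/2$ indices $l<m$ with $\chi(-1)^l=1$. For each of them, consider the coordinates after position $U_l$ of segment $l$, up to and including position $U_{l+1}$ of segment $l+1$. Since $h_{1-j}=-h_j$, the sum of $v$ over these coordinates is $A(n-U_l)+A(U_{l+1})$.

Let $I_l$ be the union of the blocks to which these coordinates are assigned. Passing to whole blocks changes the sum by at most $2q$. The intervals $I_l$ are disjoint because $q$ divides $n$.

Given $w$, each seed has density $1+\langle w,\cdot\rangle$. So the conditional mean of $g_i(I_l)$ is the expectation estimated in Lemma 2. Averaging over the shifts and using (9) and (10), the conditional mean of $d(I_l)$ is at least
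$$Na\Big(\frac{2\gamma\ln n}\pi-C\gamma-C\Big)-N\Delta T\ge(2-2\eta-o(1))B.$$
By (F1) and (11),
$$L_3\ge\frac{(1-\eta)\alpha}u\cdot\frac{m-1}2\cdot\frac{(1-2\eta-o(1))B}{NT}\ge(1-\eta)^3(1-2\eta-o(1))\frac{\sigma^2\ln^2n}{2\pi^2B}.$$
Since $\ln n\sim\ln R$ and $\eta$ is arbitrary, the theorem follows. ∎

### H. Proof of Theorem 3

**Upper bound.** Under $k$-wise independence, the moment of $G(I)$ of order $2\kappa$ is the same as for independent users. By (4) and the Marcinkiewicz–Zygmund inequality, it is at most $C(N|I|)^\kappa$.

Let $\tau$ be the largest power of two not exceeding $B^2/(Nu)$. Split the intervals of (F2) as before, and apply (5) to their end pieces with $f=G$ and $a=B/26$. This gives
$$\tau\,\mathsf{LLR}\le\mathbb EV_{B/26}(G,Q)+\mathbb E(G(Q)-N\Delta\tau)^+.$$
By $(x-a)^+\le x^{2\kappa}/a^{2\kappa-1}$, the first term is at most
$$\frac{C(N\tau)^\kappa}{B^{2\kappa-1}}\sum_j2^{j(3-2\kappa)/4}\le\frac{CN\tau}{Bu^{\kappa-1}}.$$
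The series converges because $\kappa\ge2$. This is where four-wise independence enters.

If $\Delta B\ge1$, then $N\Delta\tau\ge B/4$, and the same moment estimate bounds the second term. If $\Delta B<1$, then $u<2$, and the second term is at most $C\sqrt{N\tau}\le CN\tau/B$. Dividing by $N\tau$ proves the upper bound.

**Lower bound.** For every $n$ there are $(2\kappa+1)$-wise independent fair signs $z_1,\dots,z_n$ that all equal $+1$ with probability at least $\frac12(2n)^{-\kappa}$. They are given by a uniform word of the dual of an extended BCH code [14].

Take $n=\lceil Au\rceil$, with $A$ a constant to be chosen. If $R\ge A+1$, then $n\le N$. Form $n$ disjoint groups of $s$ users, where $s\ge N/(3n)$ is the largest odd integer not exceeding $N/n$. Give the users in group $l$ uniform signs conditioned on their majority being $z_l$, independently across groups given $z$. Give the remaining users independent signs.

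These $N$ signs are fair and $k$-wise independent. When all $z_l=1$, their sum has conditional mean at least $cn\sqrt s\ge c\sqrt{Nn}$.

Use the signs as seeds in Lemmas 2 and 1, with $q=1$ and one block of length $\tau=\lceil B^2/(Nu)\rceil\ge R$ per frame. For large $R$, the mean of $g_i(Q)$ given the sign of user $i$ is that sign times a number that is at least $c\sqrt\tau$. When all $z_l=1$, the frame therefore has expected deficit at least
$$c\sqrt{Nn\tau}-N\Delta\tau\ge(c\sqrt A-2)B.$$
Choose $A$ to make this at least $2B$. Then (F1) gives $L_k\ge cn^{-\kappa}B/(N\tau)\ge c/(Bu^{\kappa-1})$. ∎

### I. Proof of Lemma 2

For each starting state of a block $Q$, couple the martingale sum $M(Q)$ from (3) with the sum of $q$ uniform signs by matching quantiles. Given their sum, arrange the signs uniformly. The kernel samples the path from its conditional law given the signs, one block after another.

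Put $\gamma=\mathbb E[M(Q)\varepsilon_j]$ for a stationary start and a coordinate $j$ assigned to $Q$. By exchangeability this does not depend on $j$, and Cauchy–Schwarz gives $q\gamma\le\sigma\sqrt{\tau q}$.

From each starting state, $M(Q)/(\sigma\sqrt\tau)$ is asymptotically standard normal and has bounded fourth moments. Its quantile function therefore converges in $L^2$ to the normal one. The same holds for the normalized sum of $q$ signs as $q\to\infty$. This gives both limits for $\gamma$.

If $j$ belongs to another block, then $\mathbb E[M(Q)\varepsilon_j]=0$. For an earlier block this is the martingale property, and for a later block it follows from independence. Finally, $g_1(I)-M(I)$ is bounded by (3), and $\mathbb E\langle w,\varepsilon\rangle^2=\|w\|_2^2$. ∎

### J. Proof of Lemma 3

We use two known results.

- **Gram–Schmidt walk** [10]. If a matrix $H$ has $N$ rows of Euclidean norm at most $\xi$, and $0<\phi\le1$, there is a mean-zero random $s\in\{\pm1\}^N$ with $\mathbb Ess^\top\preceq(\phi\,\mathrm{Id}+(1-\phi)\xi^{-2}HH^\top)^{-1}$.
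- **Norm of a sign matrix** [15, Theorem 4.6.1]. An $N\times D$ matrix of independent fair signs has operator norm at most $\sqrt N+C(\sqrt D+t)$ with probability at least $1-2e^{-t^2}$.

Choose $\alpha\le\eta/2$ sufficiently small, and then $\delta\le\alpha\eta/2$ sufficiently small. Draw an $N\times D$ matrix $H$ of independent fair signs, independently of $w$, with rows $x_1,\dots,x_N$. Call $H$ *good* if $\|H\|^2\le(1+\alpha)N$. Since $1\le D\le\delta N$, this has probability at least $1-\alpha$.

We shall set $\varepsilon^i=s_ix_i$, where, given $H$, the vector $s\in\{\pm1\}^N$ has the same law as $-s$ and satisfies $\mathbb Ess^\top=\mathrm{Id}$. All products of one, two or three distinct $s_i$ then have conditional mean zero. So any three of the $s_i$ are uniform and independent of $H$, and the $\varepsilon^i$ are triplewise independent and uniform.

If $H$ is not good, take $s$ uniform. If $H$ is good, we mix three symmetric laws.

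*Biasing.* Under $\nu_1$, the $s_i$ are independent given $w$, with means $\langle w,x_i\rangle\in[-1,1]$. Averaged over $w$, this law is symmetric, and its second moment matrix is $\preceq\mathrm{Id}+(1-\eta)HH^\top/(\alpha N)$.

*Balancing.* Let $\nu_2$ be the Gram–Schmidt law with $\phi=1-\alpha$ and $\xi^2=D$, multiplied by an independent fair sign. The second moment matrix $\Sigma$ of $\alpha\nu_1+(1-\alpha)\nu_2$ satisfies $\Sigma\preceq f(HH^\top)$, where
$$f(y)=\alpha+\frac{(1-\eta)y}N+\frac{1-\alpha}{1-\alpha+\alpha y/D}.$$
This function is convex, $f(0)=1+\alpha$, and
$$f((1+\alpha)N)\le\alpha+(1-\eta)(1+\alpha)+\delta/\alpha\le1+\alpha.$$
Hence $0\preceq\Sigma\preceq(1+\alpha)\mathrm{Id}$.

*Removing the remaining correlations.* Put $E=\mathrm{Id}-\Sigma$, which has zero diagonal. The matrix $E+\alpha\,\mathrm{Id}$ is positive semidefinite, with diagonal entries $\alpha$ and norm at most $1+\alpha$. Therefore
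$$|E_{ij}|\le\alpha,\qquad\sum_jE_{ij}^2\le\big((E+\alpha\,\mathrm{Id})^2\big)_{ii}\le2\alpha.$$
As in Krivine's rounding method [16], let $\Omega$ have unit diagonal and off-diagonal entries $\sin(\pi E_{ij}/(2\sqrt\alpha))$. Since $|\sin y-y|\le|y|^3/6$, it differs from $\mathrm{Id}+\pi E/(2\sqrt\alpha)$ by a symmetric matrix whose absolute row sums are $O(\alpha^{-3/2}\cdot\alpha\cdot\alpha)=O(\sqrt\alpha)$. Also $E/\sqrt\alpha\succeq-\sqrt\alpha\,\mathrm{Id}$. So $\Omega$ is positive semidefinite when $\alpha$ is small.

Let $\nu_3$ be the law of the signs of a centred Gaussian vector with covariance $\Omega$. Its off-diagonal second moments are $\frac2\pi\arcsin\Omega_{ij}=E_{ij}/\sqrt\alpha$. Consequently the mixture
$$\frac{\alpha\nu_1+(1-\alpha)\nu_2+\sqrt\alpha\,\nu_3}{1+\sqrt\alpha}$$
has second moment matrix exactly $\mathrm{Id}$. Draw $s$ from it, choosing the component independently of $w$ and $H$.

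Let $\mathcal E$ be the event that $H$ is good and $\nu_1$ is chosen. It is independent of $w$, and
$$\mathbb P[\mathcal E]\ge\frac{(1-\alpha)\alpha}{1+\sqrt\alpha}\ge(1-\eta)\alpha.$$
Changing the signs of columns preserves goodness, so each $x_i$ is still uniform given $\mathcal E$. Hence, for $e\in\{\pm1\}^D$,
$$\mathbb P[\varepsilon^i=e\mid\mathcal E,w]=2^{-D}\frac{1+\langle w,e\rangle}2+2^{-D}\frac{1-\langle w,-e\rangle}2=2^{-D}(1+\langle w,e\rangle).\qquad∎$$

### K. Proof of (1)

Let $\ell(t)$ and $e(t)$ be the lost load and the spilled energy in slot $t$. Both are bounded independently of $B$, and in steady state both have mean $\mathsf{LLR}$, since the drift is zero.

By (3), the process $W(t)=B-b(t)+P\psi(X(t-1))$ satisfies
$$W(t)+M(t)=W(t+1)+\ell(t)-e(t).$$
Moreover, $W(t+1)=B+O(1)$ when $\ell(t)>0$, and $W(t+1)=O(1)$ when $e(t)>0$. Squaring and taking steady-state expectations gives $\sigma^2=(2B+O(1))\mathsf{LLR}$. ∎

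## IV. Concluding Remarks

The amount of independence that battery sharing needs depends on how the battery is operated. For identical users at positive drift and extreme reliability, the guaranteed saving under $k$-wise independence is exactly a factor of $k$. At full load, with $N$ large and private batteries of size at least $N$, four-wise independence already secures a saving of order $N$, and pairwise independence secures one of order $N/\ln^2N$.

Our extremal couplings are not proposed as models of weather. They show what cannot be excluded by examining a few sites at a time, however long the record. Structural assumptions can exclude them: for jointly Gaussian processes, for instance, pairwise independence implies mutual independence. It would be useful to identify weaker, physically testable assumptions with the same effect on storage. The sharp constants in Theorem 3, and the crossover between the polynomial and exponential regimes at $\Delta B\asymp N$, also remain open.
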